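\documentclass[12pt,a4paper]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts, amsmath, amssymb, amsthm, thmtools}
\usepackage[authoryear]{natbib}
\usepackage[a4paper, margin=2.5cm]{geometry}
\usepackage[colorlinks=true, urlcolor=blue, citecolor=blue, linkcolor=blue]{hyperref}
\usepackage{cleveref}

\declaretheorem[name=Theorem, parent=section]{theorem}
\declaretheorem[name=Lemma, sibling=theorem]{lemma}
\declaretheorem[name=Corollary, sibling=theorem]{corollary}
\declaretheorem[name=Assumption, refname={assumption,assumptions}, Refname={Assumption,Assumptions}, sibling=theorem]{assumption}
\declaretheorem[name=Definition, sibling=theorem, style=definition]{definition}
\declaretheorem[name=Example, sibling=theorem, style=definition]{example}

\def\Re{\mathbb{R}}
\def\E{\mathbf{E}}
\def\P{\mathbb{P}}
\def\sN{\mathcal{N}}
\def\sV{\mathcal{V}}
\def\eps{\varepsilon}
\DeclareMathOperator{\logit}{logit}
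\DeclareMathOperator{\sign}{sign}

\title{Posterior Invariance of Odds Ratios under a Margin Constraint Forces Prior Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textbf{Abstract}: Fixing the row sums of a contingency table does not change the posterior distribution of its odds ratios when the marginal and conditional parameters are independent a priori. This paper asks whether any other prior has this property. We show that no other prior with a positive density does, both for two-way tables of any size and for logistic regression on finitely many covariate values. No smoothness or tail condition is needed, and it suffices that invariance hold along a set of sample sizes whose reciprocals have an infinite sum. As a consequence, we prove for these models a conjecture of Byrne and Dawid: the joint, prospective and retrospective analyses of the odds ratios agree only under a strong hyper Markov prior. Examples show that independence can fail if invariance is required at only finitely many sample sizes, or if a single odds ratio is left out.
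\end{abstract}

\section{Introduction}

A two-way contingency table records how often each pair of values of two categorical variables, $Y$ and $Z$, occurs in a sample. The same table can arise from different designs. A cross-sectional study fixes only the total count. A prospective study fixes the row sums, and a retrospective study fixes the column sums. Let $\theta_{i,j}$ be the probability that $Y=y_i$ and $Z=z_j$. All three designs identify the local odds ratios,
\begin{align}
 \label{eq:local}
 \psi_{i,j} := \frac{\theta_{i,j}\theta_{i+1,j+1}}{\theta_{i+1,j}\theta_{i,j+1}},
\end{align}
so one would like to know when inference about $\psi=(\psi_{i,j})$ can ignore the design.

Several sufficient conditions are known. \citet{Prentice1979} showed that prospective and retrospective likelihoods give the same estimate of the odds ratios. \citet{Seaman2004} and \citet{Staicu2010} found priors under which they also give the same posterior. \citet{Byrne2014} proved that all three designs give the same posterior whenever the prior is strong hyper Markov \citep{Dawid1993}. This means that the marginal probabilities are independent of the conditional ones, both for the rows and for the columns. They noted that the converse fails when $\psi$ is known in advance, and conjectured that it holds under suitable technical conditions. Recently, \citet{Stern2026} considered a single fixed margin. Assuming prior independence for that margin and mild further conditions, they showed that a multiplicative contrast has an invariant posterior exactly when its coefficients sum to zero in each row. They also exhibited a dependent prior under which the ordinary odds ratio is not invariant.

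Existing characterizations of priors take independence properties as their hypothesis. \citet{Geiger1997} derive the Dirichlet distribution from such properties. \citet{Kolodziejek2025} do the same for generalized beta distributions, through a moment identity that can be read as comparing the prospective and retrospective analyses of a $2\times2$ table.

This paper studies the opposite implication: if fixing the row sums never changes the posterior of $\psi$, must the marginal and conditional parameters be independent? The answer is not immediate, because the posterior of $\psi$ averages over nuisance parameters, and prior dependence might cancel in this average. We address the question in two models.

\begin{example}[Saturated model]
 \label{ex:saturated}
 The table has $I\geq2$ rows and $J\geq2$ columns, and $\theta$ is any positive matrix whose entries sum to one.
\end{example}

\begin{example}[Logistic regression]
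 \label{ex:logistic}
 The table has $I\geq2$ rows and $J=2$ columns. The rows correspond to distinct covariate values $y_1,\ldots,y_I$, whose affine span is $\Re^d$. The distribution of $Y$ is unrestricted and, with $\ell(v):=e^v/(1+e^v)$,
 \begin{align}
  \P(Z=z_1|Y=y_i,\theta)=\ell(\lambda+\beta\cdot y_i), \qquad \lambda\in\Re,\ \beta\in\Re^d.
 \end{align}
 In this model, $\psi$ and $\beta$ determine each other.
\end{example}

In both models, we show that the answer is yes for every prior with a positive density. Hence, the independence assumed by \citet{Stern2026} is necessary as well as sufficient. The conjecture of \citet{Byrne2014} follows for these models. Our result is stronger than the conjecture, since it draws its conclusion from only two of the three designs. The cancellation mentioned above is nevertheless possible: it occurs in a $4\times2$ table if one of the three local odds ratios is also averaged out.

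\Cref{sec:def} defines the sampling schemes and posterior invariance. \Cref{sec:main} states the results and gives examples that delimit them. \Cref{sec:proofs} contains the proofs.

\section{Definitions and Notation}
\label{sec:def}

A prior is a probability distribution on the positive $I\times J$ matrices $\theta$ whose entries sum to one. The marginal and conditional parameters are
\begin{align}
 p_i:=\sum_j\theta_{i,j},\qquad q_j:=\sum_i\theta_{i,j},\qquad
 \nu_{i,j}:=\frac{\theta_{i,j}}{p_i},\qquad \xi_{i,j}:=\frac{\theta_{i,j}}{q_j}.
\end{align}
We identify $\theta$ with $(p,\nu)$. The vector $p$ is called $\theta^{\mathcal P}$ in \citet{Stern2026}.

For arrays $a$ and $b$ of the same shape, $a\circ b$ is their entrywise product, $a^b$ is the product of the entrywise powers, and $|a|$ is the sum of the entries of $a$. For instance, $\theta^x=\prod_{i,j}\theta_{i,j}^{x_{i,j}}$. We write $\E[V;A]$ for the prior expectation of $V$ times the indicator of $A$, and $e_i$ for the $i$-th unit vector.

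\begin{definition}
 A \emph{fractional table} is an $I\times J$ matrix $x$ with nonnegative real entries. It is a \emph{table} if its entries are integers. Its vector of row sums is denoted by $m$, its vector of column sums by $t$, and its size by $n=|x|$.
\end{definition}

For a real matrix $c$, the quantity $\theta^c$ is a \emph{generalized odds ratio} \citep{Stern2026}. The contrasts in \cref{eq:local} form a basis of the matrices whose row and column sums are all zero. For every such matrix $c$, $\theta^c=\nu^c=\xi^c$ is therefore a function of $\psi$. Also, $\psi$ and any one row of $\nu$ determine $\nu$.

In the \emph{unconstrained} model the table is multinomial, and the likelihood is proportional to $\theta^x=p^m\nu^x$. In the \emph{constrained} model the row sums are fixed, the rows are independent multinomials, and the likelihood is proportional to $\nu^x$. Fixing the column sums instead gives a likelihood proportional to $\xi^x$.

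\begin{definition}
 \label{def:inv}
 The posterior of $\psi$ is \emph{invariant at sample size $n$} if, for every table $x$ of size $n$ and every Borel set $S$,
 \begin{align}
  \label{eq:inv}
  \frac{\E[\theta^x;\psi\in S]}{\E[\theta^x]}=\frac{\E[\nu^x;\psi\in S]}{\E[\nu^x]}.
 \end{align}
 The set of all such $n\geq1$ is denoted by $\sN$. Invariance of the posterior of any other function of $\theta$ is defined in the same way.
\end{definition}

\section{Information about the prior in posterior invariance}
\label{sec:main}

This section determines the priors that satisfy \cref{def:inv}. The two sampling schemes are linked by the conditional moments
\begin{align}
 \mu_m(\nu):=\E[p^m|\nu],\qquad\text{which satisfy}\qquad
 \E[\theta^x;\psi\in S]=\E[\mu_m(\nu)\nu^x;\psi\in S].
\end{align}
Since $p$ is bounded, it is independent of $\nu$ exactly when $\mu_m$ is almost surely constant for every nonnegative integer vector $m$. In that case \cref{eq:inv} holds.

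The converse is harder because only finitely many tables have row sums $m$. For each value of $\psi$, they impose finitely many linear conditions on $\mu_m$, which is a function of $J-1$ further variables. The first step is to combine different sample sizes in order to obtain a continuum of conditions.

\begin{lemma}
 \label{lemma:fractional}
 Consider any prior such that $\sum_{n\in\sN}n^{-1}=\infty$.
 \begin{enumerate}
  \item If $\theta$ and $\theta'$ are independent draws from the prior, then $(\psi,\psi',\theta\circ\nu')$ and $(\psi,\psi',\nu\circ\theta')$ have the same distribution.
  \item There is a function $\kappa$ such that, for every fractional table $x$ and Borel set $S$,
  \begin{align}
   \label{eq:kappa}
   \E[\theta^x;\psi\in S]=\kappa(m,t)\,\E[\nu^x;\psi\in S].
  \end{align}
  In particular, the posterior of $\psi$ is invariant at every sample size.
 \end{enumerate}
\end{lemma}

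What remains is to show that $\kappa(m,t)$ does not depend on $t$. This requires a restriction on the prior, since \cref{eq:inv} is trivial when $\psi$ is constant.

\begin{assumption}
 \label{ass:density}
 One of the following holds:
 \begin{enumerate}
  \item The model is that of \cref{ex:saturated}, and $\theta$ has a positive density.
  \item The model is that of \cref{ex:logistic}, $\beta$ has support $\Re^d$ and, given $\beta$, $(p,\lambda)$ has a positive density.
 \end{enumerate}
\end{assumption}

\Cref{ass:density}.1 is the support condition of \citet{Stern2026}. \Cref{ass:density}.2 allows the distribution of $\beta$ to have atoms, as in priors for variable selection. In both cases the densities need only be measurable.

Let $U$ be the uniform distribution on the simplex of values of $p$, and let $K(\theta)=K(p,\nu)$ be the conditional density of $p$ given $\nu$ with respect to $U$. The second step passes from the margins of the table to the margins of $\theta$.

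\begin{lemma}
 \label{lemma:margins}
 Under \cref{ass:density}, if \cref{eq:kappa} holds, then there is a set $\Omega$ of prior probability one such that $K(\theta)=K(\theta')$ whenever $\theta,\theta'\in\Omega$ satisfy $p=p'$ and $q=q'$.
\end{lemma}

That is, the conditional density of $p$ can depend on $\nu$ only through the column probabilities. The main result rules out this last form of dependence.

\begin{theorem}
 \label{thm:main}
 Under \cref{ass:density}, the following are equivalent:
 \begin{enumerate}
  \item $p$ and $\nu$ are independent a priori.
  \item The posterior of $\psi$ is invariant at every sample size.
  \item $\sum_{n\in\sN}n^{-1}=\infty$.
 \end{enumerate}
\end{theorem}

The two models require different arguments. In the saturated model, \cref{lemma:margins} expresses the $\mu_m$ as weighted integrals of one function over a family of affine subspaces. Such integrals satisfy differential relations, an idea that goes back to \citet{John1938}. These relations show that a nonconstant $\mu_m$ of lowest degree depends only on the differences between the rows of $\nu$, and is continuous where they vanish. Conditioning on odds ratios close to one then identifies $\kappa(m,t)$, and the fractional tables force $\mu_m$ to be constant. In logistic regression, $\nu$ has too few degrees of freedom for this argument. There we use instead that the product in \cref{lemma:fractional}.1 determines its factors up to two possibilities.

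The first consequence is that, for generalized odds ratios that determine $\psi$, the characterization of \citet{Stern2026} can be stated without assuming independence.

\begin{corollary}
 \label{cor:general}
 Under \cref{ass:density}.1, let the span of the matrices $c_1,\ldots,c_k$ contain every matrix with zero row and column sums. The posterior of $(\theta^{c_1},\ldots,\theta^{c_k})$ is invariant at every sample size if and only if each $c_l$ has zero row sums and $p$ is independent of $\nu$.
\end{corollary}

The second consequence is the conjecture of \citet[Section 3]{Byrne2014} for the models considered here.

\begin{corollary}
 \label{cor:bd}
 Under \cref{ass:density}, the likelihoods $\theta^x$, $\nu^x$ and $\xi^x$ give the same posterior for $\psi$, for every table $x$, if and only if $p$ is independent of $\nu$ and $q$ is independent of $\xi$.
\end{corollary}

\Cref{thm:main} shows that the design matters without requiring any posterior to be computed, as the following example illustrates.

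\begin{example}[Normal prior]
 Let the log-linear parameters $\log(\theta_{i,j}/\theta_{1,1})$, $(i,j)\neq(1,1)$, have a nonsingular normal distribution, as is common in Bayesian analyses of tables \citep{Leonard1975}. The variables $\gamma_{i,j}:=\log(\theta_{i,j}/\theta_{i,1})$ are in one-to-one correspondence with $\nu$, and
 \begin{align}
  \E\left[\log\frac{p_2}{p_1}\bigg|\nu\right]
  =\E\left[\log\frac{\theta_{2,1}}{\theta_{1,1}}\bigg|\nu\right]
  +\log\sum_je^{\gamma_{2,j}}-\log\sum_je^{\gamma_{1,j}}.
 \end{align}
 The first term on the right is affine in $\gamma$ and the remainder is not, so $p$ and $\nu$ are dependent. Hence, whatever the mean and covariance, $\sum_{n\in\sN}n^{-1}<\infty$. At every sample size outside this sparse set, fixing the row sums changes the posterior of $\psi$ for some table.
\end{example}

The remaining examples concern the hypotheses of \cref{thm:main}. First, its third condition cannot be replaced by one that involves finitely many sample sizes.

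\begin{example}[Finitely many sample sizes]
 Fix $n_0$. Let $a$ be a nonzero polynomial on the simplex, with values in $(-1,1)$, that is orthogonal in $L^2(U)$ to all polynomials of degree at most $n_0$. Give $\nu$ any positive density and take $K(p,\nu)=1+a(p)\nu_{1,1}$. Then $\mu_m$ is constant for $|m|\leq n_0$, so the posterior of $\psi$ is invariant at every $n\leq n_0$. However, $\E[a(p)|\nu]=\nu_{1,1}\int a^2dU$ is not constant.
\end{example}

Second, the theorem can fail if one coordinate of $\psi$ is omitted.

\begin{example}[Higher-order odds ratio]
 \label{ex:higher}
 Arrange a $2\times2\times2$ table as a $4\times2$ table, so that its second-order odds ratio is $\psi_{1,1}/\psi_{3,1}$. Start from the uniform prior on $\theta$, under which $p$ and $\nu$ are independent, and multiply its density by
 \begin{align}
  \label{eq:tilt}
  1+(\theta_{1,1}+\theta_{2,1})(p_3-p_4).
 \end{align}
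 By the symmetry between $p_3$ and $p_4$, this factor has conditional mean one given $\nu$. Thus, the prior of $\nu$ and all of its constrained posteriors are unchanged.

 Next, partition the cells into $\{(1,1),(2,1)\}$, $\{(1,2),(2,2)\}$, the third row and the fourth row. The factor in \cref{eq:tilt} depends only on the probabilities of these blocks, while $(\psi_{1,1},\psi_{3,1})$ depends only on ratios within blocks. The two are therefore independent under every Dirichlet distribution, and the unconstrained posteriors of $(\psi_{1,1},\psi_{3,1})$ are also unchanged.

 Hence, under the new prior, this pair and the second-order odds ratio have invariant posteriors at every sample size. Yet $\E[p_3-p_4|\nu]$ is a positive multiple of $\nu_{1,1}+\nu_{2,1}$, so $p$ and $\nu$ are dependent.
\end{example}

Finally, the covariate values in \cref{ex:logistic} must be distinct. The next example also shows that the technical conditions in the conjecture of \citet{Byrne2014} have to exclude more than constant odds ratios.

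\begin{example}[Repeated covariate value]
 Consider logistic regression with $(y_1,y_2,y_3)=(0,1,1)$. Let $\tilde\theta$ be the $2\times2$ table obtained by merging the last two rows, and let $\gamma=p_2/(p_2+p_3)$. If $\tilde\theta$ and $\gamma$ are independent and uniform, then the prior is strong hyper Markov. Multiply its density by $1+(2\gamma-1)(2q_1-1)$.

 This factor has conditional mean one given $\nu$ and also given $\xi$, so the priors of $\nu$ and $\xi$ are unchanged. Under every unconstrained posterior from the original prior, $\tilde\theta$ is Dirichlet and independent of $\gamma$, so the factor is independent of $\psi$. The three designs therefore still give the same posterior for $\psi$. However, $\E[2\gamma-1|\nu]=(\nu_{1,1}+\nu_{2,1}-1)/3$ under the new prior, so $p$ and $\nu$ are dependent.
\end{example}

\section{Conclusion}

This paper determined which priors make the odds ratios of a contingency table insensitive to fixing the row sums. For saturated tables and for logistic regression, \cref{thm:main} shows that a prior with a positive density has this property only if the marginal and conditional parameters are independent. Any prior dependence between them affects the posterior of the odds ratios, for some table, at all but a sparse set of sample sizes. \Cref{ex:higher} shows that dependence can remain hidden from a smaller collection of odds ratios.

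Our arguments do not cover singular priors on the saturated model, regression with more than two outcomes, or the infinite sample spaces that are also allowed by \citet{Byrne2014}. They also leave open whether every infinite set of sample sizes suffices in \cref{thm:main}.

\begin{thebibliography}{99}

\bibitem[Bhattacharya and Ranga Rao(1976)]{Bhattacharya1976}
R.~N. Bhattacharya and R.~Ranga Rao.
\emph{Normal Approximation and Asymptotic Expansions}. Wiley, 1976.

\bibitem[Byrne and Dawid(2014)]{Byrne2014}
S.~P.~J. Byrne and A.~P. Dawid.
Retrospective-prospective symmetry in the likelihood and Bayesian analysis of case-control studies.
\emph{Biometrika}, 101(1):189--204, 2014.

\bibitem[Dawid and Lauritzen(1993)]{Dawid1993}
A.~P. Dawid and S.~L. Lauritzen.
Hyper Markov laws in the statistical analysis of decomposable graphical models.
\emph{Annals of Statistics}, 21(3):1272--1317, 1993.

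\bibitem[Geiger and Heckerman(1997)]{Geiger1997}
D.~Geiger and D.~Heckerman.
A characterization of the Dirichlet distribution through global and local parameter independence.
\emph{Annals of Statistics}, 25(3):1344--1369, 1997.

\bibitem[John(1938)]{John1938}
F.~John.
The ultrahyperbolic differential equation with four independent variables.
\emph{Duke Mathematical Journal}, 4(2):300--322, 1938.

\bibitem[Ko{\l}odziejek et~al.(2025)]{Kolodziejek2025}
B.~Ko{\l}odziejek, G.~Letac, M.~Piccioni, and J.~Weso{\l}owski.
Probability laws associated to the independence preserving quadrirational Yang-Baxter maps -- the ultimate case.
arXiv:2501.17007, 2025.

\bibitem[Leonard(1975)]{Leonard1975}
T.~Leonard.
Bayesian estimation methods for two-way contingency tables.
\emph{Journal of the Royal Statistical Society, Series B}, 37(1):23--37, 1975.

\bibitem[Prentice and Pyke(1979)]{Prentice1979}
R.~L. Prentice and R.~Pyke.
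Logistic disease incidence models and case-control studies.
\emph{Biometrika}, 66(3):403--411, 1979.

\bibitem[Rudin(1987)]{Rudin1987}
W.~Rudin.
\emph{Real and Complex Analysis}. McGraw-Hill, third edition, 1987.

\bibitem[Seaman and Richardson(2004)]{Seaman2004}
S.~R. Seaman and S.~Richardson.
Equivalence of prospective and retrospective models in the Bayesian analysis of case-control studies.
\emph{Biometrika}, 91(1):15--25, 2004.

\bibitem[Staicu(2010)]{Staicu2010}
A.-M. Staicu.
On the equivalence of prospective and retrospective likelihood methods in case-control studies.
\emph{Biometrika}, 97(4):990--996, 2010.

\bibitem[Stern et~al.(2026)]{Stern2026}
R.~B. Stern, R.~Gong, J.~B. Kadane, M.~J. Schervish, and T.~Seidenfeld.
Posterior invariance of multiplicative contrasts under margin constraints in contingency tables.
arXiv:2604.24490, 2026.

\end{thebibliography}

\section{Proofs}
\label{sec:proofs}

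\subsection*{Proof of \cref{lemma:fractional}}

We use M\"untz's theorem \citep[Theorem 15.26]{Rudin1987}: if a set of positive integers has an infinite sum of reciprocals, then linear combinations of the corresponding powers approximate, uniformly on $[0,1]$, every continuous function that vanishes at $0$. Products of moments are also matched with an identity in distribution, for a different transformation, in \citet{Kolodziejek2025}.

\begin{proof}[Proof of \cref{lemma:fractional}]
 Fix Borel sets $S$ and $S'$, and define the signed measure
 \begin{align*}
  \sigma(B):=\P(\theta\circ\nu'\in B,\psi\in S,\psi'\in S')-\P(\nu\circ\theta'\in B,\psi\in S,\psi'\in S').
 \end{align*}
 It is carried by the positive matrices $M$ with $|M|\leq1$. For every fractional table $x$,
 \begin{align}
  \label{eq:sigma}
  \int M^xd\sigma=\E[\theta^x;\psi\in S]\,\E[\nu^x;\psi\in S']-\E[\nu^x;\psi\in S]\,\E[\theta^x;\psi\in S'].
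 \end{align}
 By \cref{eq:inv}, this is zero when $x$ is a table whose size belongs to $\sN$.

 Let $k$ be a table with no empty cells. For $n\in\sN$ with $n\geq|k|$, the function $|M|^n(M/|M|)^k$ is a homogeneous polynomial of degree $n$, so its integral is zero. By M\"untz's theorem, $|M|^{|k|}$ is a uniform limit of linear combinations of these powers $|M|^n$. Since $(M/|M|)^k\leq1$, it follows that $\int M^kd\sigma=0$. Thus, all moments of the measure $(\prod_{i,j}M_{i,j})\,\sigma(dM)$ vanish. This measure has bounded support, so it is zero, and hence $\sigma=0$. This proves the first part.

 Taking $S'$ to be the whole space in \cref{eq:sigma} now gives, for every fractional table,
 \begin{align*}
  \E[\theta^x;\psi\in S]=\kappa_x\,\E[\nu^x;\psi\in S],\qquad \kappa_x:=\E[\theta^x]/\E[\nu^x].
 \end{align*}
 If $\tilde x$ has the same margins as $x$, then $\theta^{\tilde x-x}=\nu^{\tilde x-x}$ is a positive function of $\psi$. Integrating it against both sides, viewed as measures in $S$, yields $\kappa_{\tilde x}=\kappa_x$.
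\end{proof}

\subsection*{Proof of \cref{lemma:margins}}

\begin{lemma}[Local limit theorem; {\citealp[Section 22]{Bhattacharya1976}}]
 \label{lemma:llt}
 Let $T_n$ be the sum of $n$ independent copies of a bounded random vector in $\mathbb Z^D$ that gives positive probability to $0$ and to each unit vector. Let $\varphi$ be the centered normal density with the covariance of this vector. Then
 \begin{align*}
  \sup_{z\in\mathbb Z^D}\left|n^{D/2}\P(T_n=z)-\varphi\left(\frac{z-\E[T_n]}{\sqrt n}\right)\right|\rightarrow0.
 \end{align*}
\end{lemma}

\begin{proof}[Proof of \cref{lemma:margins}]
 Let $\P_0$ be the prior under which $\nu$ keeps its distribution and $p\sim U$ is independent of $\nu$. The original prior has density $K$ with respect to $\P_0$, and the two have the same null sets. Draw $\theta$ from $\P_0$, and then draw cells $C_1,C_2,\ldots$ independently from $\theta$. If the first $n$ cells form the table $x$, then \cref{eq:kappa} gives
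 \begin{align*}
  \E_0[K(\theta)|C_1,\ldots,C_n]=\frac{\E[\theta^x]}{\E_0[p^m]\,\E[\nu^x]}=\frac{\kappa(m,t)}{\E_0[p^m]}=:k_n(T_n),
 \end{align*}
 where $T_n:=(m_2,\ldots,m_I,t_2,\ldots,t_J)$. By the law of large numbers, $\theta$ is almost surely a function of $(C_1,C_2,\ldots)$. The martingale convergence theorem thus gives $k_n(T_n)\rightarrow K(\theta)$ almost surely. By Fubini's theorem, there is a set $\Omega$ of prior probability one such that, for every $\theta\in\Omega$, this convergence holds almost surely under the sampling distribution $\P_\theta$.

 Let $\theta,\theta'\in\Omega$ have the same margins. Under both $\P_\theta$ and $\P_{\theta'}$, $T_n$ satisfies the conditions of \cref{lemma:llt}, with $D=I+J-2$, and it has the same mean. Hence, for large $n$, both distributions give mass at least a constant times $n^{-D/2}$ to each lattice point within distance $\sqrt n$ of this mean. Therefore,
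 \begin{align}
  \label{eq:overlap}
  \liminf_{n\rightarrow\infty}\sum_z\min\{\P_\theta(T_n=z),\P_{\theta'}(T_n=z)\}>0.
 \end{align}
 Suppose that $K(\theta)<b<K(\theta')$ for some $b$. The sum in \cref{eq:overlap} is at most $\P_\theta(k_n(T_n)\geq b)+\P_{\theta'}(k_n(T_n)<b)$, which tends to zero. This contradiction and symmetry show that $K(\theta)=K(\theta')$.
\end{proof}

\subsection*{Proof of \cref{thm:main} in the saturated model}

In both models, the first condition implies the second because $\E[\theta^x;\psi\in S]=\E[p^m]\,\E[\nu^x;\psi\in S]$ under independence, and the second clearly implies the third. It remains to derive independence from the conclusions of \cref{lemma:fractional,lemma:margins}.

Let $S_\eps$ be the set of values of $\psi$ for which every cross-product ratio $\theta_{i,j}\theta_{k,l}/(\theta_{i,l}\theta_{k,j})$ is less than $e^\eps$. Under \cref{ass:density}, $\P(\psi\in S_\eps)>0$ for every $\eps>0$. If $\psi\in S_\eps$, then summing $\nu_{i,j}\nu_{k,l}\leq e^\eps\nu_{i,l}\nu_{k,j}$ over $l$ gives the first pair of inequalities below. The second pair follows because $q_j=\sum_kp_k\nu_{k,j}$:
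\begin{align}
 \label{eq:near}
 e^{-\eps}\leq\frac{\nu_{i,j}}{\nu_{k,j}}\leq e^\eps,\qquad
 e^{-\eps}\leq\frac{\nu_{i,j}}{q_j}=\frac{\xi_{i,j}}{p_i}\leq e^\eps.
\end{align}

\begin{lemma}
 \label{lemma:complete}
 Consider any prior, a nonnegative vector $m\neq0$ and a bounded measurable function $\chi$. If $\E[\chi(\nu)\nu^x;\psi\in S]=0$ for every Borel set $S$ and every fractional table $x$ with row sums $m$, then $\chi(\nu)=0$ almost surely.
\end{lemma}

\begin{proof}
 Choose $i$ with $m_i>0$, and let $\gamma:=(\log(\nu_{i,j}/\nu_{i,1}))_{j\geq2}$. Fix a fractional table $x^0$ with row sums $m$ whose $i$-th row is $(m_i,0,\ldots,0)$. Let $a\in(0,\infty)^{J-1}$ satisfy $|a|<m_i$, and obtain $x$ from $x^0$ by replacing this row with $(m_i-|a|,a)$. Then $\nu^x=\nu^{x^0}e^{a\cdot\gamma}$. Hence, the Laplace transform of the signed measure
 \begin{align*}
  B\mapsto\E[\chi(\nu)\nu^{x^0};\psi\in S,\gamma\in B]
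 \end{align*}
 converges absolutely and vanishes on an open set of values of $a$. This measure is therefore zero, for every $S$. The conclusion follows because $(\psi,\gamma)$ determines $\nu$ and $\nu^{x^0}>0$.
\end{proof}

Let $\sV$ be the set of positive matrices whose rows sum to one, which is convex and open in its affine hull. Under \cref{ass:density}.1, the null sets of the prior are those of Lebesgue measure, and $\mu_m(\nu)=\int p^mK(p,\nu)\,U(dp)$ lies in $[0,1]$ for almost every $\nu\in\sV$. Given $v\in\Re^J$ whose entries sum to zero, let $\partial_i$ be the weak derivative on $\sV$ in the direction that adds $v$ to the $i$-th row. Let $\bar\partial:=\sum_i\partial_i$.

\begin{lemma}
 \label{lemma:john}
 Under \cref{ass:density}.1 and \cref{eq:kappa}, $\bar\partial\mu_{m+e_k}=\partial_k\mu_m$ for every $m$, $k$ and $v$.
\end{lemma}

\begin{proof}
 Let $i\neq k$. Adding $\eps p_kv$ to the $i$-th row of $\nu$ and subtracting $\eps p_iv$ from its $k$-th row does not change $q$. For almost every $p$, the function $K(p,\cdot)$ is integrable on $\sV$ and the section of $\Omega$ at $p$ has full measure. By \cref{lemma:margins}, $K(p,\cdot)$ then agrees almost everywhere with each of these translates, on their common domain. Hence,
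 \begin{align*}
  (p_k\partial_i-p_i\partial_k)K(p,\cdot)=0.
 \end{align*}
 Multiply by $p^m$ and integrate with respect to $U$. Since $K$ is jointly integrable, Fubini's theorem gives $\partial_i\mu_{m+e_k}=\partial_k\mu_{m+e_i}$. This identity is trivial for $i=k$. Sum it over $i$ and use $\sum_i\mu_{m+e_i}=\mu_m$.
\end{proof}

\begin{proof}[Proof of \cref{thm:main} under \cref{ass:density}.1]
 We show by induction on $|m|$ that $\mu_m$ is constant almost everywhere, for every nonnegative integer vector $m$. First, $\mu_0=1$. Let $|m|\geq1$ and assume the claim for vectors with a smaller sum.

 Parametrize $\sV$ by the first row of $\nu$, denoted by $w$, and by the differences $\delta_k:=\nu_{k,\cdot}-w$, for $k\geq2$. In these coordinates, $\bar\partial$ differentiates in $w$ and, for $k\geq2$, $\partial_k$ differentiates in $\delta_k$. Choose $l$ with $m_l\geq1$. By \cref{lemma:john} and the induction hypothesis,
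 \begin{align*}
  \bar\partial\mu_m=\partial_l\mu_{m-e_l}=0,\qquad\text{for every }v.
 \end{align*}
 For each $\delta$, the set of admissible values of $w$ is convex. Hence, there is a function $F$ such that $\mu_m(w,\delta)=F(\delta)$ almost everywhere on $\sV$.

 Next, we show that $F$ can be taken to be continuous at $0$. Choose open balls $B$ and $B'$ such that $0\in B'$ and $B\times B'\subset\sV$. Let $\omega$ be a smooth function with compact support in $B$ and integral one. For $k\geq2$, integrating the identity of \cref{lemma:john} against $\omega$ shows that, weakly on $B'$,
 \begin{align*}
  \partial_kF(\delta)=-\int\mu_{m+e_k}(w,\delta)\,\bar\partial\omega(w)\,dw.
 \end{align*}
 The right side is bounded because $0\leq\mu_{m+e_k}\leq1$. Thus, all first derivatives of $F$ are bounded on $B'$ and, after a change on a null set, $F$ is Lipschitz there.

 Let $x$ be any fractional table with row sums $m$. By \cref{eq:kappa},
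 \begin{align*}
  \kappa(m,t)=\frac{\E[F(\delta)\nu^x;\psi\in S_\eps]}{\E[\nu^x;\psi\in S_\eps]},\qquad\text{for every }\eps>0.
 \end{align*}
 By \cref{eq:near}, every entry of $\delta$ is at most $e^\eps-1$ in absolute value when $\psi\in S_\eps$. Letting $\eps\rightarrow0$ gives $\kappa(m,t)=F(0)$. Substituting this value in \cref{eq:kappa},
 \begin{align*}
  \E[(\mu_m(\nu)-F(0))\nu^x;\psi\in S]=0
 \end{align*}
 for every such $x$ and every $S$. By \cref{lemma:complete}, $\mu_m(\nu)=F(0)$ almost surely, which completes the induction. Since a distribution on the simplex is determined by its moments, $p$ is independent of $\nu$.
\end{proof}

\subsection*{Proof of \cref{thm:main} in logistic regression}

Throughout this part, \cref{ass:density}.2 holds and $\sum_{n\in\sN}n^{-1}=\infty$. Write $u_i:=\ell(\lambda+\beta\cdot y_i)$ and $r:=q_1=\sum_ip_iu_i$, and let $g(\lambda|\beta)$ be the conditional density of $\lambda$.

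For each $\beta$, the map $(p,\lambda)\mapsto(p,r)$ is a diffeomorphism onto the product of the open simplex and $(0,1)$. For almost every $\beta$, the section of $\Omega$ at $\beta$ has full Lebesgue measure. Fix one such value, and let $L(p,r)$ be the restriction of $K$ to it, written in the coordinates $(p,r)$. By \cref{lemma:margins}, for almost every $\beta$, $K(p,\nu)=L(p,r)$ for Lebesgue almost every $(p,\lambda)$. The goal is to show that $L$ does not depend on $r$.

\begin{lemma}
 \label{lemma:normal}
 $\int L(p,r)\,U(dp)=1$, for almost every $r\in(0,1)$.
\end{lemma}

\begin{proof}
 For almost every $\beta$, $\int L(p,\sum_ip_iu_i)\,U(dp)=1$ for almost every $\lambda$. Let $\chi$ be continuous on $[0,1]$. Multiply by $\chi(\ell(\lambda))\ell'(\lambda)$, integrate over $\lambda$, and change variables from $\lambda$ to $r$:
 \begin{align*}
  \iint L(p,r)\,\chi(\ell(\lambda))\,\frac{\ell'(\lambda)}{\sum_ip_i\ell'(\lambda+\beta\cdot y_i)}\,U(dp)\,dr=\int_0^1\chi(r)\,dr,
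 \end{align*}
 where $\lambda=\lambda(p,r,\beta)$. Let $\eps$ be the largest absolute value of the numbers $\beta\cdot y_i$. Since $\ell$ and $\log\ell'$ are $1$-Lipschitz, $\ell(\lambda)$ is within $\eps$ of $r$ and the fraction lies in $[e^{-\eps},e^\eps]$. Taking $\chi\equiv1$ shows that $L$ is integrable. Letting $\beta\rightarrow0$ then gives $\iint L(p,r)\chi(r)\,U(dp)\,dr=\int_0^1\chi(r)\,dr$, for every $\chi$.
\end{proof}

Next, consider two values $\beta$ and $\beta'$ and a point $(p,\lambda,\lambda')$. Let $u_i':=\ell(\lambda'+\beta'\cdot y_i)$ and $r':=\sum_ip_iu_i'$. Note that $r$ and $r'$ are computed from the same $p$. Define
\begin{align}
 &A:=\sum_ip_iu_i(1-u_i'),\qquad A':=\sum_ip_i(1-u_i)u_i',\qquad h:=\log(A'/A),\nonumber\\
 &p_i^*:=p_i(1-u_i+u_ie^h)(1-u_i'+u_i'e^{-h}).
 \label{eq:pstar}
\end{align}
We regard $p^*$ as a smooth function of $(p,r,r',\beta,\beta')$. Finally, let
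\begin{align*}
 s(p,r,r'):=\sign\big(L(p,r)-L(p,r')\big).
\end{align*}

\begin{lemma}
 \label{lemma:swap}
 For every $\beta,\beta'\in\Re^d$, the map $G:(p,r,r')\mapsto(p^*,r,r')$ is a diffeomorphism, and $s\circ G=s$ almost everywhere.
\end{lemma}

\begin{proof}
 Fix $\beta$ and $\beta'$, and let $M(p,\lambda,\lambda')$ be the matrix with entries $M_{i,1}=p_iu_iu_i'$ and $M_{i,2}=p_i(1-u_i)(1-u_i')$. We first find the points that share a value of $M$. The ratio $M_{1,1}/M_{1,2}$ determines $\lambda+\lambda'$. Also,
 \begin{align*}
  A+A'=1-|M|,\qquad A=e^\lambda\sum_iM_{i,2}e^{\beta\cdot y_i},\qquad A'=e^{\lambda'}\sum_iM_{i,2}e^{\beta'\cdot y_i}.
 \end{align*}
 Thus, $M$ determines $A+A'$ and $AA'$, and hence the unordered pair $\{A,A'\}$. Moreover, $M$ and $A$ determine $\lambda$, then $\lambda'$, and then $p$, all continuously.

 Let $\iota(p,\lambda,\lambda'):=(p^*,\lambda+h,\lambda'-h)$. This map replaces $u_i$ by $u_ie^h/(1-u_i+u_ie^h)$ and $u_i'$ by $u_i'e^{-h}/(1-u_i'+u_i'e^{-h})$. By \cref{eq:pstar}, it preserves $M$ and exchanges $A$ with $A'$. In particular, $|p^*|=|M|+A+A'=1$. Hence, $\iota$ is a smooth involution whose orbits are the level sets of $M$. Since $r=\sum_iM_{i,1}+A$ and $r'=\sum_iM_{i,1}+A'$, in the coordinates $(p,r,r')$ it is the map $(p,r,r')\mapsto(p^*,r',r)$. It follows that $G$ is a diffeomorphism, and that $G$ and $G^{-1}$ depend smoothly on $(\beta,\beta')$.

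 Now condition on $(\beta,\beta')$ in \cref{lemma:fractional}.1. For almost every pair, the signed measure
 \begin{align*}
  \sigma:=\big(L(p,r)-L(p,r')\big)\,g(\lambda|\beta)\,g(\lambda'|\beta')\,U(dp)\,d\lambda\,d\lambda'
 \end{align*}
 has image zero under $M$. For every bounded Borel function $\chi$, the sum $\chi+\chi\circ\iota$ is a Borel function of $M$, so its integral with respect to $\sigma$ is zero. That is, $\iota$ carries $\sigma$ to $-\sigma$. Since $g$ and the absolute Jacobian of $\iota$ are positive, $s(p^*,r',r)=-s(p,r,r')$ almost everywhere. This is the identity $s\circ G=s$.

 The pairs $(\beta,\beta')$ covered so far are dense, because $\beta$ has full support. For every smooth $\omega$ with compact support,
 \begin{align}
  \label{eq:change}
  \int(s\circ G)\,\omega=\int s\cdot(\omega\circ G^{-1})\cdot\mathrm{Jac}(G^{-1}),
 \end{align}
 where $\mathrm{Jac}$ is the absolute Jacobian determinant. The right side is continuous in $(\beta,\beta')$, so the identity extends to all pairs.
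\end{proof}

\begin{proof}[Proof of \cref{thm:main} under \cref{ass:density}.2]
 Since the $y_i$ are distinct, there is $b\in\Re^d$ such that the numbers $\zeta_i:=b\cdot y_i$ are distinct. Let $\zeta^{(k)}:=(\zeta_1^k,\ldots,\zeta_I^k)$, and let $W_k$ be the span of $\zeta^{(0)},\ldots,\zeta^{(k)}$. Parametrize $p$ by $\eta:=\log p\in\Re^I/W_0$.

 Apply \cref{lemma:swap} with $\beta=\eps b$ and $\beta'=0$. In this case $u_i'=r'$ for every $i$, so $h=\logit r'-\logit r$. By \cref{eq:pstar}, $G$ acts on $\eta$ by
 \begin{align}
  \label{eq:shift}
  \eta\mapsto\eta+\big(H(\lambda_\eps+\eps\zeta_i)\big)_{i=1}^I,\qquad H(v):=\log\frac{1+e^{v+h}}{1+e^v}.
 \end{align}
 Here $\lambda_\eps$ solves $\sum_ip_i\ell(\lambda_\eps+\eps\zeta_i)=r$. It is smooth in $(\eps,\eta,r)$, and $\lambda_0=\logit r$.

 We show by induction on $k$ that $s$ is, almost everywhere, invariant under translations of $\eta$ by $W_k$. This is trivial for $k=0$. Let $k\geq1$, and take a version of $s$ that is exactly invariant under $W_{k-1}$. Since $G$ preserves null sets, \cref{lemma:swap} applies to this version. Expand $H$ around $\lambda_\eps$ in \cref{eq:shift}. The terms of order less than $k$ form a vector in $W_{k-1}$. The remainder is $\eps^kR_\eps$, where $R_\eps$ is smooth in $(\eps,\eta,r,r')$ and
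 \begin{align*}
  R_0=a_k(r,r')\,\zeta^{(k)},\qquad
  a_k(r,r'):=\frac{\ell^{(k-1)}(\logit r')-\ell^{(k-1)}(\logit r)}{k!}.
 \end{align*}
 Hence, for each $\eps$, $s(\eta+\eps^kR_\eps,r,r')=s(\eta,r,r')$ almost everywhere.

 Let $\omega$ be smooth with compact support. For small $\eps$, the map $(\eta,r,r')\mapsto(\eta+\eps^kR_\eps,r,r')$ is a diffeomorphism on a neighborhood of this support. Changing variables as in \cref{eq:change} gives
 \begin{align*}
  0=\int\big(s(\eta+\eps^kR_\eps,r,r')-s(\eta,r,r')\big)\,\omega
  =-\eps^k\int s\,a_k\,\big(\zeta^{(k)}\cdot\nabla_\eta\omega\big)+o(\eps^k).
 \end{align*}
 Thus, the weak derivative of $a_ks$ in the direction $\zeta^{(k)}$ is zero. The function $a_k$ is analytic, does not involve $\eta$, and is not identically zero because $\ell^{(k-1)}$ is not constant. It is therefore nonzero almost everywhere, and $s$ is invariant in the direction $\zeta^{(k)}$. This completes the induction.

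 The $\zeta_i$ are distinct, so $W_{I-1}=\Re^I$ by the Vandermonde determinant. Hence, for almost every $(r,r')$, the sign of $L(p,r)-L(p,r')$ is the same for almost every $p$. By \cref{lemma:normal}, this difference integrates to zero, so it vanishes. Therefore, $K$ is almost surely a function of $p$ alone, and $p$ is independent of $\nu$.
\end{proof}

\subsection*{Proofs of \cref{cor:general,cor:bd}}

\begin{proof}[Proof of \cref{cor:general}]
 If each $c_l$ has zero row sums, then $\theta^{c_l}=\nu^{c_l}$, and independence gives invariance, as in \citet{Stern2026}.

 Conversely, assume invariance. Since $\psi$ is a function of $(\theta^{c_1},\ldots,\theta^{c_k})$, its posterior is invariant, and \cref{thm:main} shows that $p$ is independent of $\nu$. The rest follows the asymptotic argument of \citet{Stern2026}. Fix $l$, let $a$ be the vector of row sums of $c_l$, and write $\log\theta^{c_l}=\tau+\log\nu^{c_l}$, where $\tau=\sum_ia_i\log p_i$. Consider the table in which every count equals $N$. As $N\rightarrow\infty$, the unconstrained posterior concentrates at the uniform matrix, which is the unique maximizer of $\prod_{i,j}\theta_{i,j}$. The modulus of the posterior characteristic function of $\log\theta^{c_l}$ thus tends to one. In the constrained model, $\tau$ keeps its prior distribution and remains independent of $\nu$, so this modulus is at most that of the prior characteristic function of $\tau$. Hence, $\tau$ is constant. Since $p$ has a positive density, $a=0$.
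\end{proof}

\begin{proof}[Proof of \cref{cor:bd}]
 Sufficiency follows from the factorizations $\theta^x=p^m\nu^x=q^t\xi^x$, as in \citet[Theorem 2]{Byrne2014}.

 Conversely, assume that the three posteriors agree. By \cref{thm:main}, $p$ is independent of $\nu$. \Cref{lemma:fractional,lemma:complete} hold for every prior, so they also apply to the transposed table. In particular, there is a function $\tilde\kappa$ such that
 \begin{align*}
  \E[\theta^x;\psi\in S]=\tilde\kappa(m,t)\,\E[\xi^x;\psi\in S]
 \end{align*}
 for every fractional table $x$ and Borel set $S$. Take $S=S_\eps$. By \cref{eq:near} and the independence of $p$ and $\nu$, the left side is within a factor $e^{n\eps}$ of $\E[p^m]\,\E[q^t;\psi\in S_\eps]$. Likewise, $\E[\xi^x;\psi\in S_\eps]$ is within a factor $e^{n\eps}$ of $\E[p^m]\,\P(\psi\in S_\eps)$. Hence,
 \begin{align*}
  \tilde\kappa(m,t)=\lim_{\eps\rightarrow0}\E[q^t|\psi\in S_\eps]=:\tilde\kappa(t)
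 \end{align*}
 does not depend on $m$. For each $t\neq0$, apply \cref{lemma:complete} to the transposed table and the function $\E[q^t|\xi]-\tilde\kappa(t)$. It shows that $\E[q^t|\xi]$ is almost surely constant. Therefore, $q$ is independent of $\xi$.
\end{proof}

\end{document}
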